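# Optimal Power Thresholds for a Renewable Energy Source Without Enumerating the Battery States

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal power table of a transmitter with a randomly recharged battery is monotone. It can therefore be stored as a list of thresholds, which may be exponentially shorter than the table. We ask whether the list can be computed without building the table, and show that it can. The setting has integer energy units, a battery of size $B$, i.i.d. recharge of at most $a$ units per slot, an i.i.d. channel with $N$ states, and an increasing concave reward. Let $w$ be the peak power limit or, if there is none, the largest power that the optimal policy uses. We find the exact discounted-optimal policy with a number of arithmetic operations polynomial in $N$, $a$, $w$ and $\log B$, uniformly in the discount factor. For rational data and a given peak limit, we find an $\varepsilon$-optimal policy deterministically with a number of bit operations polynomial in these parameters, the length of the data and $\log(1/\varepsilon)$.

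## I. Introduction

A sensor powered by sunlight or wind gains and spends little energy in one slot, while its battery may hold enough for millions of slots. Its power controller must weigh the present channel against the risk of running empty or overflowing much later. In the resulting Markov Decision Process (MDP), the number of states is exponential in the number of digits of the battery size $B$, and the discount factor $\lambda$ is very close to one.

Sinha and Chaporkar [1] proved that the optimal power is non-decreasing in the battery level and the channel gain. They observed that this saves memory, and left open the design of an algorithm that exploits it. The saving can be exponential: with $N$ channel states and powers of at most $w$ units, the policy is described by $Nw$ thresholds of about $\log_2 B$ bits each. Our question is whether the same saving is possible in time. *Can the thresholds be computed at a cost polynomial in the length of the model and of the threshold list?*

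For the i.i.d., integer-valued model of [1], the answer is yes. If the recharge is at most $a$ units per slot, the exact thresholds can be found in
$$O\big((Nw)^5(a+w)^3\log^3B\big)$$
arithmetic operations, whatever the probabilities and the discount factor. Here $w$ is either a peak power limit or the largest power that the optimal policy uses. For the Shannon reward with fixed distributions and $\lambda\ge1-1/B$, this is $O(\log^3B)$ even without a peak limit. Exact arithmetic can produce long numbers, so we also give a high-accuracy version in the bit model, for a given peak limit. The key step is a proximity property. Lowering the largest marginal reward to the next largest, and shrinking the battery suitably, moves each remaining threshold by at most $w$ when thresholds are measured from the full end of the battery.

The exact methods we know for this model with general distributions all work on the full state space. For general MDPs, Ye's bound for policy iteration [2] is polynomial in the number of states and in $1/(1-\lambda)$. Zadorojniy, Even and Shwartz [3] give a strongly polynomial algorithm for controlled birth–death queues, with cost polynomial in the buffer size. Work on energy harvesting includes value iteration on a battery grid [4], constant-gap policies [5], and low-complexity approximations assessed by simulation [6].

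Two lines of work come closer. The approximation schemes of Halman et al. [7] depend only logarithmically on the range of the state, but polynomially on the horizon and on $1/\varepsilon$. Ajdarów et al. [8] evaluate a *given* interval strategy of a bounded one-counter MDP in polynomially many arithmetic operations, with the bound in binary. Their general synthesis procedures are not polynomial-time.

Several of our tools are classical. Lemma 1 uses Katzenelson's path following [9], with the one-way pivoting familiar from Chandrasekaran's method [10]. The doubling in Lemma 6 is in the spirit of [8] and [11]. Formula (5) resembles Brenier's scheme for conservation laws [12], and our final search is inspired by parametric search [13].

Section II defines the problem. Section III proves the structural lemmas and the main theorem, and then discusses generalizations. Section IV gives a small example, and Section V concludes.

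## II. Formalism

### A. System definition

At the start of slot $n$, the transmitter sees its battery level $\xi_n\in\{0,\dots,B\}$, where $B\ge2$, and the channel state $h_n$. It spends an integer amount $0\le P_n\le\min(\xi_n,w)$ and then receives a recharge $X_n\in\{0,\dots,a\}$:
$$\xi_{n+1}=\min(\xi_n-P_n+X_n,\;B).$$
The sequences $(h_n)$ and $(X_n)$ are i.i.d. and independent of each other, with known distributions. The channel has $N$ states. The peak limit satisfies $1\le w\le B$, and $w=B$ gives the model of [1].

The reward is $r(h,P)$, with $r(h,0)=0$. We assume that the marginal rewards
$$\delta_p(h)=r(h,p)-r(h,p-1)$$
are positive and non-increasing in $p$. The main example is the Shannon reward $\log(1+hP)$, with the noise power absorbed into $h>0$.

### B. Markov Decision Process formulation

Fix $\lambda\in(0,1)$. The optimal discounted reward $J^\star$ and the value $V$ of the energy left after transmission form the unique solution [14] of
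$$J^\star(\xi,h)=\max_{0\le P\le\min(\xi,w)}\{r(h,P)+V(\xi-P)\},\tag{1}$$
$$V(y)=\lambda\,\mathbb E\,J^\star\big(\min(y+X,B),h\big).\tag{2}$$
Let $\mu^\star(\xi,h)$ be the least maximizer in (1). We seek integer *thresholds* $\theta_p(h)$, for $1\le p\le w$, such that
$$\mu^\star(\xi,h)\ge p\iff \xi\ge\theta_p(h).$$

The input consists of $B$, $\lambda$, the probabilities and the marginal rewards. An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers, an elementary operation on integer indices, or the reading of one input value.

## III. Results

We work with the increments of $V$, indexed from the full end of the battery. We first define an operator $F$, which Lemma 3 will identify as the Bellman operator for these increments.

Let $\beta_1<\dots<\beta_K$ be the distinct values of $\delta_p(h)$ for $p\le w$, so that $K\le Nw$. Put $\beta_0=0$. The demand for energy at price $s\ge0$ is the random variable
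$$D(s)=\#\{1\le p\le w:\delta_p(h)>s\}.$$
It does not change as $s$ ranges over $[\beta_{i-1},\beta_i)$. For $1\le i\le K$ and positive integers $z,j$, which we call *sites*, define
$$A_i(z,j)=\lambda\,\mathbb P\{X<z,\ z-X+D(\beta_{i-1})=j\}.\tag{3}$$
These non-negative matrices have three properties.

- **(A1)** The entry $A_i(z,j)$ vanishes unless $-a\le j-z\le w$.
- **(A2)** Every column sums to at most $\lambda$, because for fixed $j$ the events in (3) are disjoint.
- **(A3)** Every row sums to at most $\lambda$. For $z>a$, the row sum equals $\lambda$ and the entries depend only on $j-z$.

For a real sequence $u=(u_z)_{z\ge1}$, put
$$F(u)=A_1u+\sum_{i=1}^{K-1}(A_{i+1}-A_i)(u-\beta_i)^+,\tag{4}$$
where the positive part is taken entrywise. We have $F(0)=0$, and the slope of $F$ in $u_j$ on $(\beta_{i-1},\beta_i)$ is column $j$ of $A_i$. Hence, if $u$ has values in $[0,\beta_K]$,
$$F_z(u)=\lambda\int_0^{\beta_K}\mathbb P\{X<z,\ u_{z-X+D(s)}>s\}\,ds.\tag{5}$$

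### A. Preliminary Results

Call a map $\Phi:\mathbb R^n\to\mathbb R^n$ *admissible* if $\Phi(u)=\sum_j\phi_j(u_j)$, where each $\phi_j:\mathbb R\to\mathbb R^n$ is continuous and piecewise affine, and every slope vector is non-negative with sum at most $\lambda$.

**Lemma 1 (Admissible Maps).** *Let $\Phi$ be admissible, with $m$ breakpoints in total.*

1. *It has a unique fixed point $u^*$, and $\|u-u^*\|_1\le\|u-\Phi(u)\|_1/(1-\lambda)$ for every $u$. If $u\le\Phi(u)$ then $u\le u^*$, and if $u\ge\Phi(u)$ then $u\ge u^*$.*
2. *The fixed point can be found in $O(n^3+mn^2)$ operations. For rational data, it can be found in polynomial time in the bit model.*

*Proof.* (*Part 1*) The map preserves order and is a $\lambda$-contraction in the $\ell_1$ norm. All the claims follow by iterating it.

(*Part 2*) We follow the fixed point of $\Phi+\rho\mathbf 1$ as $\rho$ rises from $-\infty$ to $0$. A choice of one piece of each $\phi_j$ determines a closed box on which $\Phi(u)=Cu+b$. The line
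$$u(\rho)=(I-C)^{-1}b+\rho\,(I-C)^{-1}\mathbf 1$$
gives the fixed point whenever it lies in that box. Its direction is $\sum_{q\ge0}C^q\mathbf 1\ge\mathbf 1$.

Start with all the leftmost pieces. Their box contains $u(\rho)$ for sufficiently negative $\rho$. If the line leaves the box before $\rho=0$, advance one exiting coordinate to its next piece. By continuity, the new line passes through the exit point at the same value of $\rho$. Repeat until $\rho=0$.

Coordinates only increase, so there are at most $m$ advances. Each changes one column of $C$, so the inverse can be updated in $O(n^2)$ operations. In the bit model, solve each linear system afresh in exact rational arithmetic. ∎

By (A2), $F$ is admissible on sites $1,\dots,\ell$ once the later entries are fixed. It is also non-decreasing in those later entries. With (A1), this gives the following principle.

> **Comparison.** Suppose that $u\le F(u)$ and $u'\ge F(u')$ at sites $1,\dots,\ell$, and that $u\le u'$ at sites $\ell+1,\dots,\ell+w$. Then $u\le u'$ at sites $1,\dots,\ell$.

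For $1\le k\le K$ and $\ell\ge0$, let $u^{k,\ell}$ be the unique solution of
$$u_z=F_z(u)\quad(z\le\ell),\qquad u_z=\beta_k\quad(z>\ell).\tag{6}$$
We call this *problem $(k,\ell)$*. It may be pictured as a battery of size $\ell$ with all marginal rewards capped at $\beta_k$. Its *counts* are
$$t_i(k,\ell)=\#\{z\ge1:u^{k,\ell}_z<\beta_i\},\qquad 1\le i\le k.$$

**Lemma 2 (Interlacing).** *For all $k$, $\ell$ and $z$,*
$$0\le u^{k,\ell+1}_z\le u^{k,\ell}_z\le u^{k,\ell+1}_{z+1}\le\beta_k.\tag{7}$$
*The sequence $u^{k,\ell}$ is non-decreasing, and $t_k(k,\ell)=\ell$. As a function of $\ell$, each count starts at $0$, has increments in $\{0,1\}$, and tends to infinity.*

*Proof.* For sequences with values in $[0,\beta_K]$, formula (5) gives
$$0\le F_z(u)\le\lambda\max_{j\le z+w}u_j.\tag{8}$$
Comparison with constant sequences yields $0\le u^{k,\ell}\le\beta_k$. Then (8) gives $u_z^{k,\ell}\le\lambda\beta_k$ for $z\le\ell$, so $t_k(k,\ell)=\ell$. It also gives
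$$u^{k,\ell}\ge F(u^{k,\ell})\quad\text{at every site.}\tag{9}$$
Comparison now shows that $u^{k,\ell+1}\le u^{k,\ell}$.

Let $(Su)_z=u_{z+1}$. Since $\{X<z\}\subset\{X<z+1\}$, formula (5) gives $F_z(Su)\le F_{z+1}(u)$. Thus $Su^{k,\ell+1}\ge F(Su^{k,\ell+1})$ at sites $1,\dots,\ell$, and comparison completes the proof of (7).

From (7) we get $u^{k,\ell}_z\le u^{k,\ell+1}_{z+1}\le u^{k,\ell}_{z+1}$, and also the claim about increments of the counts. Finally, (8) now reads $u^{k,\ell}_z\le\lambda u^{k,\ell}_{z+w}$ for $z\le\ell$. Hence $u^{k,\ell}_z\to0$ for fixed $z$ as $\ell\to\infty$, and the counts tend to infinity. ∎

**Lemma 3 (Thresholds from Counts).** *If $\delta_p(h)=\beta_i$, then we may take*
$$\theta_p(h)=B+p-t_i(K,B).\tag{10}$$

*Proof.* Write $u=u^{K,B}$, and choose a function $U$ on $\{0,\dots,B\}$ with
$$U(B+1-z)-U(B-z)=u_z,\qquad1\le z\le B.$$
It is concave by Lemma 2. Let $J$ be the right side of (1) with $U$ in place of $V$. By concavity, $J(x,h)-U(0)$ is the sum of the $x$ largest entries in the list
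$$\delta_1(h),\dots,\delta_w(h),\ u_1,\dots,u_B.$$
So $J(x,h)-J(x-1,h)$ is the $x$th largest entry. It exceeds $s\in[0,\beta_K)$ exactly when
$$D(s)+\#\{j\le B:u_j>s\}\ge x,$$
that is, when $u_{B+1-x+D(s)}>s$.

Now apply the right side of (2) to $J$, and take the increment from $y=B-z$ to $y=B+1-z$. Outcomes with $X\ge z$ contribute nothing, because both batteries become full. The other outcomes contribute the entry just described, with $x=B+1-z+X$. By (5), the increment is $F_z(u)=u_z$.

Thus one Bellman step maps $U$ to $U+c$ for some constant $c$, and so $V=U+c/(1-\lambda)$. In particular, $V$ is concave. Therefore $\mu^\star(\xi,h)\ge p$ exactly when
$$\delta_p(h)>u_{B-\xi+p}.\tag{11}$$
This also covers $p>\xi$, where the right side is $\beta_K$ and (11) fails. Finally, (11) is equivalent to $B-\xi+p\le t_i(K,B)$. ∎

We say that problem $(k,\ell)$ is *solved* once its $k$ counts are known. Every problem $(1,\ell)$ is solved for free, since its only count is $\ell$. Our goal is to solve $(K,B)$. Consecutive caps are linked by the functions
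$$f_k(\ell)=t_k(k+1,\ell),\qquad1\le k<K.$$

**Lemma 4 (Proximity).** *If $f_k(\ell)=t$, then for every $i\le k$,*
$$t_i(k,t)-w\le t_i(k+1,\ell)\le t_i(k,t).$$

*Proof.* Put $u=u^{k+1,\ell}$. Since $t\le\ell$, it satisfies $u=F(u)$ at sites $1,\dots,t$. It is at least $\beta_k$ at all later sites. Comparison gives $u\ge u^{k,t}$, which proves the upper bound.

The lower bound is trivial if $t\le w$. Otherwise, $u<\beta_k$ at sites $t-w+1,\dots,t$, so comparison gives $u\le u^{k,t-w}$ at sites $1,\dots,t-w$. With Lemma 2,
$$t_i(k+1,\ell)\ge t_i(k,t-w)\ge t_i(k,t)-w.\qquad∎$$

Suppose that $(k,t)$ is solved, with $k<K$ and counts $c_1\le\dots\le c_k=t$. If $f_k(\ell)$ is near $t$, Lemma 4 tells us which branch of each positive part in (4) applies, except at a few sites. Define the *windows*
$$\mathcal W_i=\{c_i-w,\dots,c_i+1\},\qquad i\le k,$$
and set
$$H_i(u)_j=\begin{cases}0,&j<c_i-w,\\ (u_j-\beta_i)^+,&j\in\mathcal W_i,\\ u_j-\beta_i,&j>c_i+1,\end{cases}
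\qquad
\tilde F(u)=A_1u+\sum_{i=1}^k(A_{i+1}-A_i)H_i(u).$$

Both $c_i$ and $\beta_i$ are non-decreasing in $i$. So for each site $j$ and each value of $u_j$, the indices $i$ for which $H_i(u)_j$ has slope one form an initial segment. Every slope vector of $\tilde F$ is therefore a column of some $A_i$. Lemma 1 and the comparison principle thus apply to $\tilde F$ as well.

Given a trial size $\ell\ge0$, let $\tilde u$ be the solution of
$$\tilde u_z=\tilde F_z(\tilde u)\quad(z\le\ell),\qquad\tilde u_z=\beta_{k+1}\quad(z>\ell),\tag{12}$$
and put $\tilde u_0=0$. For a bad trial size, $\tilde u$ need not be close to $u^{k+1,\ell}$. The next lemma shows that it still reveals whether the trial is too large or too small.

**Lemma 5 (Three-Way Test).**

1. *If $f_k(\ell)=t$, then $\tilde u=u^{k+1,\ell}$, and in particular $\tilde u_t<\beta_k\le\tilde u_{t+1}$.*
2. *If $f_k(\ell)>t$, then $\tilde u_t$ and $\tilde u_{t+1}$ are both less than $\beta_k$.*
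3. *If $f_k(\ell)<t$, then both are at least $\beta_k$.*

*Proof.* Take any $\ell'$ with $|f_k(\ell')-t|\le1$, and put $u'=u^{k+1,\ell'}$. By Lemmas 2 and 4,
$$c_i-w-1\le t_i(k+1,\ell')\le c_i+1,\qquad i\le k.$$
Since $u'$ is non-decreasing, it follows that $H_i(u')=(u'-\beta_i)^+$ for $i\le k$. The terms with $i>k$ in (4) vanish, because $u'\le\beta_{k+1}$. Hence
$$\tilde F(u')=F(u').\tag{13}$$

(*Part 1*) Take $\ell'=\ell$, and use (13) and uniqueness in (12).

(*Part 2*) By Lemma 2, there is $\ell'\le\ell$ with $f_k(\ell')=t+1$. By (9) and (13), $u'\ge\tilde F(u')$ at every site. Also $u'=\tilde u$ beyond site $\ell$. Comparison gives $\tilde u\le u'$, and $u'_z<\beta_k$ for all $z\le t+1$.

(*Part 3*) By Lemma 2, there is $\ell'\ge\ell$ with $f_k(\ell')=t-1$. Now $u'=\tilde F(u')$ at sites $1,\dots,\ell$, and $u'\le\tilde u$ beyond them. Comparison gives $\tilde u\ge u'$, and $u'_z\ge\beta_k$ for all $z\ge t$. ∎

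A *test* consists of deciding whether $\tilde u_j<\beta_i$, for every $i\le k$ and every site $j\in\mathcal W_i$. By Lemma 5, a test determines the sign of $f_k(\ell)-t$. When $f_k(\ell)=t$, it also solves $(k+1,\ell)$, because Lemma 4 places each of the first $k$ counts in its window and the last count is $\ell$.

**Lemma 6 (Cost of a Test).** *Let $d=a+w$. For $\ell\le B$, a test takes $O(Kd^3\log B+K^3d^3)$ operations.*

*Proof.* Divide the sites $1,\dots,\ell$ into consecutive cells of $d$ sites, the last possibly shorter. By (A1), only adjacent cells interact. Retain the first cell, the last two cells, and every cell that meets a window together with its neighbours. This retains $O(K)$ cells. The others form $O(K)$ maximal runs, which we eliminate.

Neither a run nor its two bordering cells meets a window. So there is an index $n$ such that, on all these cells, $H_i(u)=u-\beta_i$ for $i<n$ and $H_i(u)=0$ for $i\ge n$. The constant terms cancel by (A3), and the equations on the run become the translation-invariant linear system
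$$u_z=(A_nu)_z.$$

Define the *summary* of a run to be the $2d\times2d$ matrix that expresses its first and last cells in terms of its two bordering cells. It depends only on $n$ and the length of the run. Comparison with the constants $0$ and $1$, together with (A3), shows that it is non-negative with row sums at most $\lambda$.

The summary of one cell takes $O(d^3)$ operations. To join two adjacent runs, let $x$ consist of the last cell of the left run and the first cell of the right run. Let $b$ consist of the two outer bordering cells. The two summaries give
$$x=Gx+G'b,\qquad\|G\|_\infty\le\lambda.\tag{14}$$
Solving (14) and substituting gives the joined summary in $O(d^3)$ operations. By doubling and binary expansion, any run needs $O(\log B)$ joins.

Substituting the summaries leaves a fixed-point system on the retained sites. We check that it is admissible. Write $E$ for the eliminated sites and $R$ for the retained ones. The variables in $E$ have no breakpoints, so (12) has the form
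$$u_E=Qu_E+\Phi_E(u_R),\qquad u_R=Cu_E+\Phi_R(u_R).$$
The reduced map is
$$\Phi=\Phi_R+C(I-Q)^{-1}\Phi_E.$$
By (A2), $\mathbf 1^\top C\le\mathbf 1^\top(I-Q)$. So $C(I-Q)^{-1}$ is non-negative with column sums at most one, and $\Phi$ is admissible.

The reduced map has $O(Kd)$ variables and at most $K(w+2)$ breakpoints. Forming it and applying Lemma 1 takes $O(K^3d^3)$ operations. Every site of a window is either retained or lies beyond $\ell$, where $\tilde u$ is known. ∎

### B. Main Algorithmic Result

Nested bisection over the counts would cost about $(\log B)^K$. The search below avoids this, because its recursive step makes only one recursive call.

**Theorem 1 (Fast Computation of the Thresholds).** *Consider the model of Section II with peak limit $w$.*

1. *The thresholds of $\mu^\star$ can be computed exactly in $O\big((Nw)^5(a+w)^3\log^3B\big)$ operations, with an absolute implied constant.*
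2. *Suppose that the probabilities, the marginal rewards, $\lambda$ and $\varepsilon\in(0,1)$ are rational, with total bit length $L$. A deterministic algorithm, using a number of bit operations polynomial in $N$, $a$, $w$, $L$ and $\log B$, returns the thresholds of a policy whose discounted reward is within $\varepsilon$ of $J^\star$ in every state.*

*Proof.* (*Part 1*) Define integers, as yet unknown, by
$$\ell_K=B,\qquad\ell_k=f_k(\ell_{k+1})\quad(k=K-1,\dots,1).$$
They all lie in $[0,B]$. We will find them in the order $\ell_1,\ell_2,\dots$.

First we give a procedure $\mathrm{Decide}(k,t)$, which takes a solved problem $(k,t)$ and decides whether $t\le\ell_k$.

1. If $k=K$, compare $t$ with $B$ and stop.
2. Use tests and bisection to find the least $\ell\in[0,B]$ with $f_k(\ell)\ge t$. If there is none, answer no and stop.
3. By Lemma 2, this $\ell$ has $f_k(\ell)=t$, so a test solves $(k+1,\ell)$. Return $\mathrm{Decide}(k+1,\ell)$.

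The answer in step 2 is correct because $\ell_k\le f_k(B)<t$. In step 3, monotonicity of $f_k$ and minimality of $\ell$ give
$$t\le f_k(\ell_{k+1})\iff\ell\le\ell_{k+1},$$
so that answer is correct too. The procedure uses $O(K\log B)$ tests.

Every problem $(1,t)$ is solved, so we can find $\ell_1$ by bisection with Decide. Now suppose that $\ell_k$ is known and $(k,\ell_k)$ is solved. To compare a trial size $\ell$ with $\ell_{k+1}$, run the test with $t=\ell_k$.

- If $f_k(\ell)<\ell_k$, then $\ell<\ell_{k+1}$.
- If $f_k(\ell)>\ell_k$, then $\ell>\ell_{k+1}$.
- Otherwise the test solves $(k+1,\ell)$, and Decide tells us whether $\ell\le\ell_{k+1}$.

Bisection therefore finds $\ell_{k+1}$, and one more test solves $(k+1,\ell_{k+1})$. The process ends with $(K,B)$ solved, and (10) gives the thresholds.

There are $O(K\log B)$ top-level calls to Decide, hence $O(K^2\log^2B)$ tests. Lemma 6 and $K\le Nw$ give the stated bound. It also covers sorting the marginal rewards and tabulating the first $a+1$ rows of each $A_i$, which determine the other rows.

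(*Part 2*) Let $0\le\eta\le\eta_0=\varepsilon(1-\lambda)/w$. Adding $\eta P$ to the reward raises the value of every policy by an amount in $[0,\varepsilon]$. It therefore suffices to reproduce the output of Part 1 for *some* such $\eta$. We choose $\eta$ during the run so as to avoid near-ties.

The perturbation adds $\eta$ to each of $\beta_1,\dots,\beta_K$ and leaves the matrices $A_i$ unchanged. The search branches only on polynomially many questions of the form
$$\text{is }\ e(\eta):=\tilde u_j-\beta_i-\eta\ \text{ negative?}$$
Here $\tilde u$ solves the perturbed version of (12). We may assume $j\le\ell$, since otherwise the answer is known.

Fix the windows and $\ell$, and put $y=\tilde u-\eta\mathbf 1$. In terms of the unperturbed operator, $y$ satisfies
$$y=\tilde F(y)-\eta\,(\mathbf 1-A_1\mathbf 1)$$
at sites $1,\dots,\ell$, and it equals $\beta_{k+1}$ beyond them. By (A3), $\mathbf 1-A_1\mathbf 1\ge(1-\lambda)\mathbf 1$. Lemma 1 shows that $y$ is non-increasing in $\eta$. Substituting this back into the equation gives
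$$e(\eta')\le e(\eta)-(1-\lambda)(\eta'-\eta)\qquad(\eta'\ge\eta).\tag{15}$$

Maintain an interval $\mathcal I$, initially $[0,\eta_0]$, on which all answers given so far are correct. For the next question, estimate $e$ at the midpoint of $\mathcal I$ with error less than $(1-\lambda)|\mathcal I|/4$.

- If the estimate is negative, answer yes and keep the last quarter of $\mathcal I$.
- Otherwise answer no and keep the first quarter.

By (15), the answer is correct throughout the new interval. Each question raises the required accuracy by two bits, so polynomially many bits suffice. The final output is that of Part 1 for every $\eta$ in the last interval.

It remains to compute the estimates. Round every summary in Lemma 6 to $\nu$ binary places. A join inverts $I-G$, with $\|G\|_\infty\le\lambda$, and multiplies by matrices of norm at most one. While the error is below $(1-\lambda)/2$, a join therefore magnifies it by $O((1-\lambda)^{-2})$. After $O(\log B)$ joins, the error is at most
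$$d\,2^{-\nu}\big(2/(1-\lambda)\big)^{O(\log B)}.$$
So $\Phi(0)$ and the slopes of the reduced map $\Phi$ can be found to any entrywise accuracy $\zeta$, in time polynomial in the parameters and $\log(1/\zeta)$.

Subtract $\zeta$ from each estimated slope entry and take the positive part. This gives a rational admissible map $\hat\Phi$ with the same breakpoints as $\Phi$. If $u^*$ is the fixed point of $\Phi$, then
$$\|\hat\Phi(u^*)-u^*\|_1=O\big(Kd\,\zeta\,(1+\|u^*\|_1)\big),\qquad\|u^*\|_1\le\frac{\|\Phi(0)\|_1}{1-\lambda}.$$
The entries of $\Phi(0)$ are $O(K(\beta_K+1))$. By Lemma 1, the fixed point of $\hat\Phi$ has the required accuracy for a polynomial value of $\log(1/\zeta)$, and it can be computed in polynomial time. ∎

We now return to the model of [1], which has no peak limit. Let $w^\star=\max_h\mu^\star(B,h)$. It is at least one, by (10) with $i=K$. Also by (10), the thresholds of each channel state are distinct, so the optimal table has at least $w^\star$ steps. The first bound below is therefore polynomial in the sizes of the input and the output.

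**Corollary 1 (No Peak Limit).** *Let $w=B$.*

1. *The thresholds not exceeding $B$ can be found exactly in $O\big((Nw^\star)^5(a+w^\star)^3\log^3B\big)$ operations, without knowing $w^\star$ in advance.*
2. *For the Shannon reward with least channel gain $h_{\min}$,*
$$w^\star\le9+8\big(a+1/h_{\min}+(1-\lambda)B\big).$$
*In particular, for fixed distributions, $O(\log^3B)$ operations suffice uniformly over $1-1/B\le\lambda<1$.*

*Proof.* (*Part 1*) Apply Theorem 1 with trial peak limits $1,2,4,\dots$, truncated at $B$. Stop when the policy never uses the trial limit, or when the limit reaches $B$.

The objective in (1) is concave in $P$. If all least maximizers lie below the limit, they remain least maximizers when it is removed. The computed policy then solves the unrestricted Bellman equation. Conversely, a limit above $w^\star$ leaves the unrestricted solution unchanged. So the procedure stops at a limit of at most $2w^\star$.

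(*Part 2*) Let $n=\lceil(1-\lambda)B\rceil$. We may assume $\lambda\ge1/2$ and $a+n\le B$, since otherwise the bound exceeds $B$. Put $u=u^{K,B}$ and $\gamma=1/(a+n+1/h_{\min})$.

Every channel state has $\delta_{a+n}(h)\ge\gamma$, so $D(s)\ge a+n$ for $s<\gamma$. By (5) and monotonicity of $u$,
$$u_z\ge\lambda\min(\gamma,u_{z+n})\qquad(a<z\le B).$$
Iterating until the index exceeds $B$ gives
$$u_{a+1}\ge\lambda^{1+1/(1-\lambda)}\gamma\ge\gamma/8.$$
If a power $p\ge a+2$ is used, then (11) gives $1/(p-1)\ge\delta_p(h)>u_{a+1}$. Hence $p<1+8/\gamma$, which proves the bound. ∎

### C. Possible Generalizations

Part 2 of Theorem 1 also covers long-run average throughput. By the proof of Lemma 3, $\mathbb E_hJ^\star(\xi,h)$ varies by at most $B\beta_K$ over $\xi$. The average reward of a stationary policy is $1-\lambda$ times the mean of its discounted value under a stationary distribution. A stationary policy that is $\varepsilon$-optimal for the discounted problem therefore loses at most $(1-\lambda)(B\beta_K+\varepsilon)$ in average reward. Choosing $1-\lambda=\varepsilon/(B\beta_K+1)$ makes this at most $\varepsilon$, and keeps the bit length polynomial.

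The Shannon marginal rewards are generally irrational. In the bit model, replace them by non-increasing rational upper approximations with error at most $\varepsilon(1-\lambda)/w$. This costs at most a further $\varepsilon$.

The proof of Theorem 1 used three features of the model:

1. The reward is increasing and concave in the power, and does not depend on the battery level (Lemma 3).
2. The recharge and channel are drawn afresh in each slot, from laws that do not depend on the battery level (formula (3) and Lemma 2).
3. Each slot adds at most $a$ units and removes at most $w$ (Lemmas 4 and 6).

No ordering of the channel states was needed. So $h$ may equally describe the importance of a packet or the gains of several parallel channels.

## IV. Numerical Example

We illustrate Lemmas 2 and 3 on a case that can be checked by hand. Take $w=1$ and $\lambda=0.9$. Let $h\in\{1,3\}$ be equally likely, with reward $\log_2(1+hP)$, so that $\beta_1=1$ and $\beta_2=2$. Let $X=0$ with probability $2/3$, and $X=2$ otherwise. Problem $(2,B)$ is
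$$u_z=0.6\,g_z+0.3\,g_{z-2},\qquad g_z=\min(u_{z+1},1)+\tfrac12(u_z-1)^++\tfrac12(u_{z+1}-1)^+,$$
with $g_z=0$ for $z\le0$ and $u_z=2$ for $z>B$.

| $B$ | $u_1,\dots,u_B$ | $t_1(2,B)$ | Threshold for $h=1$ |
|---|---|---|---|
| 1 | 0.900 | 1 | 1 |
| 2 | 0.540, 0.900 | 2 | 1 |
| 3 | 0.384, 0.639, 1.131 | 2 | 2 |
| 4 | 0.290, 0.483, 0.806, 1.202 | 3 | 2 |
| 5 | 0.225, 0.375, 0.625, 0.855, 1.223 | 4 | 2 |

Consecutive rows interlace, and the count rises by zero or one. The good channel always has threshold one. For $B\ge3$, the transmitter reserves its last unit for that channel.

## V. Conclusion

For i.i.d. recharge and fading with integer energy units, the optimal threshold list can be computed in a number of arithmetic operations polynomial in the sizes of the model and of the list, uniformly in the discount factor. Under a peak power limit, polynomially many bit operations give exponentially small error, for both discounted and average throughput.

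We have not implemented the algorithm or optimized its exponents. The bounds are polynomial in $a$ and $w$, not in their logarithms. We also do not know whether the *exact* thresholds can be found with a number of bit operations polynomial in $\log B$ and the other parameters. Markov channels and battery-dependent recharge remain open, since our proofs of interlacing and proximity do not cover them.
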